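# The Oracle Property of Sparse PCA Stops at Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fantope estimator of Gu, Wang and Liu penalizes the individual entries of a projection matrix, but its oracle property has been studied only when the nonzero entries fill a square. We ask what happens for a general support $T$, where the oracle is PCA restricted to the rank-$k$ projectors supported on $T$. The answer changes between ranks two and three. For $k\le2$ and every support, the convex estimator equals the oracle with high probability, without any correlation condition. For every $k\ge3$, no polynomial-time estimator can approximate the oracle to within a small constant fraction of the oracle's own error, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $T$ is given, the data follow a Gaussian spiked model, and the sample size is an arbitrarily large polynomial. We also prove two unconditional negative results. In rank three no tuning of the estimator restores the oracle property, and in rank $k$ its squared error can exceed the oracle's by a factor of order $k$.

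## 1 Introduction

Principal Component Analysis (PCA) estimates the leading eigenvectors of a covariance matrix $\Sigma$ from the sample covariance matrix $\widehat\Sigma$. It can be inconsistent when the dimension $p$ exceeds the sample size $n$ [11]. Sparse PCA therefore assumes that the projector $\Pi^*$ onto the top $k$ eigenvectors has only $s$ nonzero rows. The minimax rates for this problem are known [5, 20], and there are efficient methods for general $\Sigma$ [19, 22, 12].

Support recovery by semidefinite relaxation was proved in [2] for a spiked model and in [15] under a limited correlation condition. To remove such conditions, Gu, Wang and Liu [10] combined an entrywise nonconvex penalty with a ridge term that keeps the problem convex. Their goal was the *oracle property*: if $\Pi^*$ is large enough on its support $T$, the estimator should have rank $k$ and coincide with PCA computed from the true support.

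However, their analysis takes $T=S\times S$, where $S$ is the set of nonzero rows. This is automatic only for $k=1$. As soon as two relevant variables share no principal component, $\Pi^*$ has zeros inside $S\times S$, and an entrywise penalty tries to find those zeros too.

In this paper, we ask whether the oracle property holds for an arbitrary support $T$. Our main result is a dichotomy in the rank.

* For $k\le2$ it holds for every $T$. It also holds in every rank when $T$ is block diagonal (Theorem 1).
* For every $k\ge3$ it fails for every polynomial-time estimator, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5). Writing $\widehat\Pi_O$ for the oracle, it is already hard to achieve
$$\|\widehat\Pi-\widehat\Pi_O\|_F\le\epsilon_0\|\widehat\Pi_O-\Pi^*\|_F$$
for an absolute constant $\epsilon_0>0$.

For the estimators of [10], the failure needs no complexity assumption (Theorem 3). They nevertheless attain the rate $\sqrt{kd/n}$ for every support, where $d$ is the largest number of nonzero entries in a row of $\Pi^*$ (Theorem 2). This refines the rate $\sqrt{ks/n}$ of [10], since $d$ can be as small as $s/k$. The oracle can be faster still, by a factor of order $\sqrt k$ (Theorem 4).

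Earlier hardness results for sparse PCA are of two kinds. NP-hardness is known for worst-case input matrices [17, 8]. For sampled data, hardness rests on the planted clique conjecture and concerns $n\ll s^2$ [4, 21]. In both cases the support is unknown. Our result concerns sampled data with a known support, at any polynomial sample size, and uses only a worst-case assumption.

Several of our tools come from elsewhere. Theorem 1 uses the primal-dual witness method, as in [15, 16]. Encoding equations by points and lines goes back to von Staudt and underlies Mnëv's universality theorem [18, 14]. We give a version of linear size and polynomial conditioning. Approximating a constrained estimator by a projection onto a tangent cone is due to Chernoff [7]; see also [9]. The intersection of zero patterns with isospectral and Stiefel manifolds is studied in [3] and [6], for inverse eigenvalue problems and for optimization.

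Section 2 defines the estimators, and Section 3 gives their statistical properties. Section 4 states the hardness theorem, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. The Frobenius, spectral, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $|x|$ is the Euclidean norm. The matrix $A_T$ agrees with $A$ on $T$ and vanishes elsewhere. The letter $C$ denotes absolute constants that may change between occurrences.

Let $\mathcal G^k$ be the manifold of rank-$k$ orthogonal projectors. A symmetric $B$ is *tangent* at $\Pi\in\mathcal G^k$ if $B=\Pi B+B\Pi$. The orthogonal projection of a symmetric $A$ onto the tangent space is $\mathcal T_\Pi A=\Pi A(I-\Pi)+(I-\Pi)A\Pi$, and $\|\mathcal T_\Pi A\|_F=\|[A,\Pi]\|_F$.

## 2 The Estimators

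### 2.1 Problem Definition

We observe independent $x_1,\dots,x_n\sim N(0,\Sigma)$ in $\mathbb R^p$. Put $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $W=\widehat\Sigma-\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with $\delta=\lambda_k-\lambda_{k+1}>0$. The target is $\Pi^*=UU^\top$, where $U$ contains the top $k$ eigenvectors. We write $Q=I-\Pi^*$.

**Definition 1 (Pattern).** The *pattern* of $\Pi^*$ is $T=\{(i,j):\Pi^*_{ij}\ne0\}$. Its *degree* $d$ is the largest number of elements of $T$ in a row. The *magnitude* of $\Pi^*$ is $\gamma=\min_{(i,j)\in T}|\Pi^*_{ij}|$. A *block pattern* is a union of squares $S_a\times S_a$ with the $S_a$ disjoint.

Every rank-one pattern is a block pattern. Two components with partly overlapping supports typically give a pattern that is not.

### 2.2 The Penalized Estimators

The family introduced in [10] is
$$\min_{\Pi\in\mathcal F^k}\ -\langle\widehat\Sigma,\Pi\rangle+\frac\tau2\|\Pi\|_F^2+\sum_{i,j}p_\lambda(\Pi_{ij}),\qquad \mathcal F^k=\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=k\}.\tag{1}$$
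We assume that $p_\lambda(x)=\lambda|x|+q_\lambda(x)$, where

* (a) $p_\lambda'(x)=0$ for $|x|\ge\nu$;
* (b) $q_\lambda$ is even and concave, with a $\zeta$-Lipschitz derivative.

These conditions imply $|p'_\lambda|\le\lambda\le\zeta\nu$. They hold for SCAD, and for MCP with $\nu=b\lambda$ and $\zeta=1/b$. The problem is strongly convex when $\tau>\zeta$. The nonconvex estimator of [10] has $\tau=0$.

Let $\partial\mathcal P_\lambda(\Pi)$ be the set of symmetric $G$ with $G_{ij}=p_\lambda'(\Pi_{ij})$ where $\Pi_{ij}\ne0$, and $|G_{ij}|\le\lambda$ elsewhere. We call $\widehat\Pi\in\mathcal F^k$ *stationary* if some $\widehat G\in\partial\mathcal P_\lambda(\widehat\Pi)$ satisfies
$$\langle\widehat\Sigma-\widehat G-\tau\widehat\Pi,\ \Pi-\widehat\Pi\rangle\le0\quad\text{for all }\Pi\in\mathcal F^k.\tag{2}$$
Every local minimizer of (1) is stationary.

### 2.3 The Oracle Estimator

The oracle knows $T$ and returns
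$$\widehat\Pi_O\in\operatorname*{argmax}_{\Pi\in\mathcal V_T}\ \langle\widehat\Sigma,\Pi\rangle,\qquad\mathcal V_T=\{\Pi\in\mathcal G^k:\Pi_{T^c}=0\}.\tag{3}$$
For $T=S\times S$ this is PCA on the true submatrix, which is the benchmark used in [10]. In the spiked model $\Sigma=I+\Pi^*$, it is the maximum likelihood estimator given $T$. Our statements hold for any choice of maximizer.

## 3 Statistical Properties of the Estimators

### 3.1 Oracle Property and Convergence Rate

We consider the range
$$\zeta\le\delta/4,\qquad0\le\tau\le\delta/2,\tag{4}$$
which contains both convex and nonconvex estimators. Fix $t\ge1$ and assume, for a large enough $C$, that
$$n\ge C\frac{\lambda_1^2}{\delta^2}d^2(t+\log p),\qquad\lambda\ge C\lambda_1\sqrt{\frac{t+\log p}{n}}.\tag{5}$$
For a suitable absolute constant $C_1$, put
$$\varepsilon=\frac{C_1\lambda_1}{\delta}\sqrt{\frac{tkd}{n}}.$$

**Theorem 1 (Oracle Property).** *Suppose that $T$ is a block pattern, and set $\kappa=1$, or that $k=2$, and set $\kappa=\gamma^{-2}$. Assume (4), (5), $\lambda\ge C\kappa\lambda_1\varepsilon$ and $\gamma\ge\nu+2\varepsilon$. With probability at least $1-2e^{-t}$, the oracle is unique, its support is exactly $T$, and it is the only stationary point of (1).*

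For example, take MCP with $b=4/\delta$ and $\lambda=\delta\gamma/8$, and let $\tau=\delta/2$. Then (1) is strongly convex, and its solution is the oracle as soon as
$$n\ge C(\lambda_1/\delta)^4\left[(d^2+\gamma^{-2})(t+\log p)+\kappa^2\gamma^{-2}tkd\right].$$
We have not optimized the power of $\gamma$. The theorem also shows that the convex and nonconvex estimators are the same matrix.

The dual certificate in [10] takes the entries of $\widehat\Sigma$ outside $S\times S$ to be at most $\lambda$. This fails in general, already on the diagonal. We use a different certificate and do not rely on the theorems of [10].

The convergence rate needs no assumption on the pattern.

**Theorem 2 (Convergence Rate).** *Assume (4) and (5), and let $m_\nu$ be the number of entries with $0<|\Pi^*_{ij}|<\nu$. With probability at least $1-2e^{-t}$, every stationary point satisfies*
$$\|\widehat\Pi-\Pi^*\|_F\le\varepsilon+8\lambda\sqrt{m_\nu}/\delta.$$

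The second term vanishes when $\gamma\ge\nu$.

### 3.2 Failure of the Oracle Property beyond Rank Two

In rank three, the estimator may be unable to be consistent, of rank $k$ and correctly supported at the same time.

**Theorem 3 (Failure for Every Tuning).** *There is a fixed rank-three projector $\Pi^*$ with the following property. Let $\Sigma=I+\Pi^*$ and $\nu_0<\gamma$. There is $r_0>0$ such that, with probability tending to one as $n\to\infty$, no $\Pi\in\mathcal V_T$ with $\|\Pi-\Pi^*\|_F\le r_0$ is stationary for (1). This holds simultaneously for all $\lambda$, $\tau$ and penalties with $\nu\le\nu_0$. In particular, the oracle is not stationary.*

In higher rank, the failure also affects the order of the error.

**Theorem 4 (Loss of Efficiency).** *For every $k\ge4$ there is a rank-$k$ projector with $p=d=(\lfloor k/2\rfloor+1)k$ and the following property. Let $\Sigma=I+\Pi^*$, and assume (4), $\nu\le\gamma/2$, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. For all large $n$, with probability at least $0.9$, every stationary point satisfies*
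$$\|\widehat\Pi-\Pi^*\|_F^2\ge\frac{k^3}{Cn},\qquad\text{while}\qquad\|\widehat\Pi_O-\Pi^*\|_F^2\le\frac{Ck^2}{n}.$$

Here $kd\asymp k^3$. The rate in Theorem 2 is thus attained by the estimator, although the oracle improves on it.

## 4 Computational Complexity

One might hope to repair (1) with a stronger relaxation or a second stage. Our main theorem rules this out. As usual, an algorithm reads polynomially many bits of each observation.

**Theorem 5 (Hardness of the Oracle Property).** *There are absolute constants $\epsilon_0,K_0>0$ such that the following holds for all fixed integers $k\ge3$ and $K\ge K_0$. Consider a randomized polynomial-time algorithm that receives $T$ and $n=p^K$ samples from $N(0,I+\Pi^*)$. Suppose that for all large $p$ and all $\Pi^*\in\mathcal G^k$ with $\gamma\ge p^{-K_0}$, its output satisfies*
$$\mathbb P\left(\|\widehat\Pi-\widehat\Pi_O\|_F\le\epsilon_0\|\widehat\Pi_O-\Pi^*\|_F\right)\ge3/4.$$
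*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The output is not required to be a projector or to be supported on $T$. For $k\le2$ and large $K$, Theorem 1 applies to the same class of models, so the threshold in the rank is sharp.

The idea is that the oracle's error measures a dimension. For the patterns we construct, $n\|\widehat\Pi_O-\Pi^*\|_F^2/4$ is close to the largest dimension of a component of $\mathcal V_T$ through $\Pi^*$. We make these components correspond to the independent sets of a graph. All of them pass through $\Pi^*$, so the reduction can generate the data without knowing any independent set.

## 5 Conclusion

For entrywise supports, a convex program has the oracle property in ranks one and two. From rank three on, no efficient method has it for all supports, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 5 concerns reproducing the oracle and is not a lower bound on risk. It remains open whether some efficient estimator avoids the loss in Theorem 4 for every pattern.

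## A Proof of Theorem 1

We first control the noise.

**Lemma 1.** *Under (5), with probability at least $1-2e^{-t}$,*
$$\|W\|_\infty\le\lambda/2,\qquad\|W_T\|_2\le\delta/32,\qquad\|W_TU\|_F\le\delta\varepsilon/12.$$

*Proof.* For fixed vectors $x,y$ and $2\le q\le2n$, Bernstein's inequality gives
$$\|x^\top Wy\|_{L^q}\le C\lambda_1|x||y|\sqrt{q/n}.$$
Take $q=2(t+\log p)$. Markov's inequality and a union bound give $\|W\|_\infty\le C\lambda_1\sqrt{(t+\log p)/n}$ with probability at least $1-e^{-t}$. Since $\|W_T\|_2\le d\|W\|_\infty$, the first two claims follow.

Next, $(W_TU)_{il}=e_i^\top Wy_{il}$, where $y_{il}$ is column $l$ of $U$ restricted to $\{j:(i,j)\in T\}$. We have
$$\sum_{i,l}|y_{il}|^2=\sum_{(i,j)\in T}\Pi^*_{jj}\le kd.$$
By the triangle inequality in $L^{q/2}$, the $L^q$ norm of $\|W_TU\|_F$ is at most $C\lambda_1\sqrt{qkd/n}$. Markov's inequality with $q=2t$ gives the last claim. ∎

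The first part of the next lemma is the curvature bound of [19].

**Lemma 2.** *Let $\Pi^\circ\in\mathcal G^k$ and $\Pi\in\mathcal F^k$. Put $\Delta=\Pi-\Pi^\circ$ and $\psi=k-\langle\Pi^\circ,\Pi\rangle$. Then $\|\Delta\|_F^2\le2\psi$, and the following hold.*

1. *If $\Pi^\circ$ is the top-$k$ projector of a symmetric $M$ with eigengap $\delta^\circ$, then $-\langle M,\Delta\rangle\ge\delta^\circ\psi$.*
2. *For symmetric $E$, we have $\langle E,\Delta-\mathcal T_{\Pi^\circ}\Delta\rangle\le2\|E\|_2\psi$ and $\langle E,\Delta\rangle\le2\|E\Pi^\circ\|_F\sqrt\psi+2\|E\|_2\psi$.*
3. *If (4) holds, $\Pi$ is stationary and $G^\circ\in\partial\mathcal P_\lambda(\Pi^\circ)$, then $-\langle\widehat\Sigma-G^\circ,\Delta\rangle\le\delta\psi/2$.*

*Proof.* The bound on $\|\Delta\|_F^2$ follows from $\|\Pi\|_F^2\le k$. Split $\Delta$ into blocks along the range and kernel of $\Pi^\circ$. The first diagonal block is negative semidefinite with trace $-\psi$. The second is positive semidefinite with trace $\psi$. Each off-diagonal block has Frobenius norm at most $\sqrt\psi$. This proves parts 1 and 2.

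For part 3, stationarity gives
$$-\langle\widehat\Sigma-\widehat G,\Delta\rangle\le-\tau\langle\Pi,\Delta\rangle=\tau(\psi-\|\Delta\|_F^2).\tag{6}$$
Condition (b) gives $-\langle\widehat G-G^\circ,\Delta\rangle\le\zeta\|\Delta\|_F^2$. The two right sides sum to at most $\max(\tau,2\zeta-\tau)\psi\le\delta\psi/2$. ∎

The next lemma is the only place where the rank enters.

**Lemma 3.** *Let $\Pi\in\mathcal G^k$ have pattern $T$ and magnitude $\gamma$, and let $B$ be tangent at $\Pi$. In either case of Theorem 1, there is a smooth curve in $\mathcal V_T$ through $\Pi$ whose velocity $B'$ satisfies $\|B-B'\|_F\le C\kappa\|B_{T^c}\|_F$.*

*Proof.* For a block pattern, $B'=B_T$ is tangent. Conjugating $\Pi$ by $\exp(\omega[B',\Pi])$, for $\omega\in\mathbb R$, gives the curve.

Now let $k=2$, and suppose $T$ is not a block pattern. Put $\eta=\|B_{T^c}\|_F$. Write $\Pi=VV^\top$, where $V$ has rows $v_i\in\mathbb R^2$, and set $\dot V=BV$. Then $B=\dot VV^\top+V\dot V^\top$ and $V^\top\dot V=0$. For $v_i\ne0$, write $\dot v_i=\sigma_iv_i+\theta_iJv_i$, where $J$ is rotation by $\pi/2$. If $v_i\perp v_j$ are both nonzero, then
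$$|B_{ij}|=|\theta_i-\theta_j||v_i||v_j|.$$

The orthogonal pairs of nonzero rows form disjoint complete bipartite graphs. Consider one of them. Give row $i$ the weight $|v_i|^2$. On its two sides, let $M_1,M_2\ge\gamma$ be the total weights, $\bar\theta_1,\bar\theta_2$ the weighted means of $\theta$, and $R_1,R_2$ the weighted sums of squared deviations. The sum of $B_{ij}^2$ over its edges is
$$M_2R_1+M_1R_2+M_1M_2(\bar\theta_1-\bar\theta_2)^2.$$
Replacing all its $\theta_i$ by $\bar\theta_1$ changes $\dot V$ by squared norm $R_1+R_2+M_2(\bar\theta_1-\bar\theta_2)^2$. This is at most $1/\gamma$ times the displayed sum.

Do this in every such graph, and set $\dot v_i=0$ wherever $v_i=0$. The total change is at most $\eta/\sqrt\gamma$. Afterwards $E=V^\top\dot V+\dot V^\top V$ satisfies $\|E\|_F\le2\eta/\sqrt\gamma$.

Since $T$ is not a block pattern, there are nonzero rows $v_a\perp v_b$ and a row $v_c$ orthogonal to neither. Use coordinate axes along $v_a$ and $v_b$. Both coordinates of $v_c$ are then at least $\gamma$ in absolute value. Adding $\sigma$ to $\sigma_i$ adds $2\sigma v_iv_i^\top$ to $E$. We can therefore cancel $E_{12}$ through $\sigma_c$, moving $\dot v_c$ by at most $\|E\|_F/\gamma$. We then cancel the diagonal through $\sigma_a$ and $\sigma_b$, moving each of those rows by at most $2\|E\|_F\gamma^{-3/2}$. Now $E=0$, and $\dot V$ has changed by at most $C\eta\gamma^{-2}$ in total.

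With the new $\sigma_i$ and $\theta_i$, define
$$v_i(\omega)=\sqrt{1+2\omega\sigma_i+\beta_i(\omega)}\ \exp(\omega\theta_iJ)v_i,$$
where $\beta_i=0$ for $i\notin\{a,b,c\}$ and zero rows stay zero. Orthogonal pairs stay orthogonal. The condition $\sum_iv_i(\omega)v_i(\omega)^\top=I$ is a linear system in $\beta_a,\beta_b,\beta_c$, invertible near $\omega=0$. Its solution is $O(\omega^2)$ because $E=0$. The Gram matrix of the $v_i(\omega)$ is the required curve. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. Let $\Pi^\circ$ be any oracle, and put $A=\Sigma+W_T$. On $\mathcal V_T$ we have $\langle A,\Pi\rangle=\langle\widehat\Sigma,\Pi\rangle$, so $\langle A,\Pi^\circ-\Pi^*\rangle\ge0$. Parts 1 and 2 of Lemma 2, centered at $\Pi^*$, give
$$\delta\psi\le\delta\varepsilon\sqrt\psi/6+\delta\psi/16.$$
Hence $\|\Pi^\circ-\Pi^*\|_F\le\varepsilon$. It follows that $\Pi^\circ$ has pattern $T$ and magnitude at least $\max(\nu,\gamma/2)$. Moreover,
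$$\|\mathcal T_{\Pi^\circ}A\|_F=\|[A,\Pi^\circ-\Pi^*]+[W_T,\Pi^*]\|_F\le3\lambda_1\varepsilon.$$

For $B$ tangent at $\Pi^\circ$, take $B'$ from Lemma 3. Optimality gives $\langle A,B'\rangle=0$, so
$$|\langle A,B\rangle|=|\langle\mathcal T_{\Pi^\circ}A,B-B'\rangle|\le C\kappa\lambda_1\varepsilon\|B_{T^c}\|_F.$$
Thus $\langle A,B\rangle$ is a linear functional of $B_{T^c}$. It is represented by a symmetric $Z$ supported on $T^c$ with $\|Z\|_F\le C\kappa\lambda_1\varepsilon$. In other words, $M=A-Z$ commutes with $\Pi^\circ$.

We have $\lambda\le\zeta\nu\le\delta/4$. The lower bound on $\lambda$ therefore ensures that $\|Z\|_F\le\lambda/8\le\delta/32$ and $\lambda_1\varepsilon\le\delta/32$. In particular, $\|M-\Sigma\|_2\le\delta/16$.

On the range of $\Pi^\circ$, the eigenvalues of $M$ are at least $\lambda_k-\lambda_1\varepsilon^2-\delta/16$. On its kernel, they are at most $\lambda_{k+1}+\lambda_1\varepsilon^2+\delta/16$. So $\Pi^\circ$ is the top-$k$ projector of $M$, with eigengap at least $3\delta/4$.

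Finally, $G^\circ=W_{T^c}+Z$ belongs to $\partial\mathcal P_\lambda(\Pi^\circ)$, and $\widehat\Sigma-G^\circ=M$. For any stationary point, parts 1 and 3 of Lemma 2, centered at $\Pi^\circ$, give $3\delta\psi/4\le\delta\psi/2$. That point therefore equals $\Pi^\circ$. Since (1) has a minimizer, the oracle is stationary and unique. ∎

## B Proof of Theorem 2

Let $G_\nu$ have entries $p'_\lambda(\Pi^*_{ij})$ on $T$ and zero elsewhere, so that $\|G_\nu\|_F\le\lambda\sqrt{m_\nu}$. On the event of Lemma 1, $W_{T^c}+G_\nu\in\partial\mathcal P_\lambda(\Pi^*)$. Lemma 2, with $\Pi^\circ=\Pi^*$ and $\Pi=\widehat\Pi$, gives
$$\frac{\delta\psi}2\le\langle W_T-G_\nu,\Delta\rangle\le\frac{\delta\varepsilon}6\sqrt\psi+\frac{\delta\psi}{16}+\lambda\sqrt{2m_\nu\psi}.$$
Solving for $\sqrt\psi$ and using $\|\Delta\|_F\le\sqrt{2\psi}$ proves the theorem. ∎

## C Proof of Theorem 3

We use a standard chart of $\mathcal G^k$. For $Y\in\mathbb R^{(p-k)\times k}$ with $\|Y\|_2<1$, let
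$$\Phi(Y)=VV^\top,\qquad V=\begin{pmatrix}Y\\(I-Y^\top Y)^{1/2}\end{pmatrix}.$$
Its inverse is $\Pi\mapsto\Pi_{12}\Pi_{22}^{-1/2}$, defined whenever the last $k\times k$ block $\Pi_{22}$ is invertible. For $\|Y\|_2\le1/2$, both maps have bounded first and second derivatives.

The following construction is also the basis of Theorem 5.

**Lemma 4.** *Let $H$ be a graph, with loops allowed, having $m$ vertices and $m'\ge1$ edges. In randomized polynomial time one can construct $\Pi^*\in\mathcal G^3$ with $p\asymp m+m'$, its pattern $T$, and an integer $D\le Cp$, such that the following holds with $\Lambda=p^C$. We have $\gamma\ge1/\Lambda$. There is a smooth map $F$ into $\mathcal G^3$, defined for $\theta=(\theta_0,c)\in\mathbb R^D\times\mathbb R^m$ with $|\theta|\le1/\Lambda$, such that $F(0)=\Pi^*$ and:*

1. *The first two derivatives of $F$ are bounded by $\Lambda$, and $\|F'(0)\xi\|_F\ge|\xi|/\Lambda$ for all $\xi$.*
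2. *$\|F(\theta)_{T^c}\|_\infty\le\Lambda\max_{vv'\in E(H)}|c_vc_{v'}|$.*
3. *Every $\Pi\in\mathcal V_T$ with $\|\Pi-\Pi^*\|_F\le\Lambda^{-2}$ equals some $F(\theta)$, where $|\theta|\le\Lambda\|\Pi-\Pi^*\|_F$ and $c_vc_{v'}=0$ on all edges.*

*Proof.* **Step 1: a system of additions.** A *register* is a real unknown. An *addition* is an equation $r+r'=r''$ between registers.

Give each vertex $v$ three registers $f_v,f'_v,f''_v$, and write $c_v=f''_v-f_v-f'_v$. Give each edge $vv'$ six registers $x_i,y_i$, for $i=1,2,3$, subject to
$$x_2+x_3-2x_1=c_v,\qquad y_2+y_3-2y_1=c_v,\qquad(y_2-y_1)-(x_2-x_1)=c_{v'}.\tag{7}$$
Call all these registers *primary*. The equations imply
$$(x_2-x_1)(y_3-y_1)-(y_2-y_1)(x_3-x_1)=-c_vc_{v'}.\tag{8}$$

Each equation in (7) has the form $r_1+\dots+r_4=r'_1+r'_2+r'_3$ in primary registers. We replace it by additions, as follows. Introduce two new registers $\mu,\mu'$, called *masks*. Introduce a register for each successive partial sum $\mu+r_1+\dots+r_j$ and $\mu'+r'_1+\dots+r'_j$, with $j\ge1$. Introduce one more register, required to equal both $(\mu+\sum r_j)+\mu'$ and $(\mu'+\sum r'_j)+\mu$.

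Finally, add a register fixed at $0$, and the trivial additions $r+0=r$ and $0+r=r$ for every $r$.

The solutions are linearly parametrized by $(z,c)$. Here $z$ lists all $f_v,f'_v$, the registers $x_1,x_2,y_1$ of each edge, and all masks. At $c=0$, regard each register as a linear form in $z$. We claim that:

* (A) distinct registers are distinct forms;
* (B) no $x_i+y_i$ equals a register;
* (C) the form $y_1-x_1$ of an edge differs from that of every other edge, and from $r'-r$ for every addition $r+r'=r''$.

Indeed, the primary forms are
$$f_v,\quad f'_v,\quad f_v+f'_v,\qquad x_1,\quad x_2,\quad2x_1-x_2,\quad y_1,\quad y_1\pm(x_2-x_1).$$
They are distinct. They are also positive at $z=(1,\dots,1)$, so no nonempty sum of them vanishes. Every other nonzero register contains a mask, and two such registers with the same masks differ by one of these sums. This proves (A).

The forms $x_i+y_i$ and $\pm(y_1-x_1)$ are nonzero, contain no mask, and are not primary. For a nontrivial addition, $r'-r$ contains a mask. Different edges use different coordinates of $z$. This proves (B) and (C).

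Properties (A)–(C) require polynomially many nonzero linear forms not to vanish. By random sampling, we find an integer vector $z^*$ with polynomially bounded entries at which they all hold numerically.

**Step 2: points and lines.** We represent both by vectors in $\mathbb R^3$, with incidence meaning orthogonality. The points are:

* the three points at infinity $e_1$, $e_2$ and $e_1-e_2$;
* $(r,r',1)$ for each addition $r+r'=r''$, including the origin $e_3$;
* $(x_i,y_i,1)$ for each edge and $i=1,2,3$.

The lines are:

* the line at infinity $(0,0,1)$;
* $L_r^x=(1,0,-r)$, $L_r^y=(0,1,-r)$ and $L_r^+=(1,1,-r)$ for each register $r$;
* for each edge, the cross product of its first two points.

At $(z^*,0)$, the line of an edge is $y-x=y_1-x_1$. By (A)–(C), the incidences at $(z^*,0)$ are exactly the following.

* The points at infinity lie on the line at infinity. Also, $e_2$, $e_1$ and $e_1-e_2$ lie on every $L^x_r$, $L^y_r$ and $L^+_r$, respectively.
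* Each finite point $(r,r',1)$ lies on $L^x_r$ and $L^y_{r'}$. If it comes from an addition, it also lies on $L^+_{r''}$.
* The three points of an edge lie on the line of that edge.

These incidences hold for all $(z,c)$, with one exception per edge. By (8), its third point has inner product $-c_vc_{v'}$ with its line.

**Step 3: the projector.** Let $p-3$ be the number of points and lines. Give each of them a weight, fixing the weights of the points $e_1-e_2$ and $e_3$ at $1$. Let $w$ be the vector of the remaining weights. For $h\in GL_3$, let $Y(h,w,z,c)$ have a row $w_P\,hP$ for each point $P$ and a row $w_L\operatorname{adj}(h)^\top L$ for each line $L$. The inner product of these two rows is $w_Pw_L\det(h)\langle P,L\rangle$.

Set $(w,z,c)=(\mathbf 1,z^*,0)$. Each of the following is a nonzero polynomial in $h$ of degree at most four:

* $\det h$ and every entry of $Y$;
* the inner product of any two point rows, or of any two line rows;
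* every entry of $Y^\top Y$.

For the second item, note that two nonzero vectors cannot be orthogonal in every inner product. For the third, the quadratic part is an entry of $h(\sum_PPP^\top)h^\top$. By the Schwartz–Zippel lemma, random sampling finds an integer matrix $h^*$ with entries at most $p^C$ at which none of these polynomials vanishes.

Let $Y_0$ be the resulting integer matrix. Put $\rho=1/(2\|Y_0\|_F^2)$ and $\Pi^*=\Phi(\rho Y_0)$. The off-diagonal block of $\Pi^*$ differs from $\rho Y_0$ by at most $\|\rho Y_0\|_2^3\le\rho/2$ in each entry. Hence the zeros of $\Pi^*$ are exactly the incidences, and $\gamma\ge\rho^2$.

Define $F(\theta)=\Phi(\rho Y(h,w,z,c))$, where $\theta_0=(h,w,z)-(h^*,\mathbf 1,z^*)$. The entries of $Y$ are polynomials of bounded degree. This gives the derivative bounds in part 1, and Step 2 gives part 2.

**Step 4: a left inverse.** Given any matrix $Y$ near $Y_0$, we recover parameters as follows. Let $a_1,a_2,a_3,a_4$ be its rows for the points $e_1,e_2,e_3,e_1-e_2$. Write $a_4=\beta_1a_1-\beta_2a_2+\beta_3a_3$, and let $h$ have columns $\beta_1a_1,\beta_2a_2,a_3$. Normalize the point rows by $h^{-1}$ and the line rows by $\operatorname{adj}(h)^{-\top}$.

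Read each register $r$ as minus the ratio of the third to the first coordinate of the row for $L_r^x$. Compute $(z,c)$ from these values. Obtain each weight by projecting its normalized row onto the corresponding vector $P(z,c)$ or $L(z,c)$.

This procedure is a left inverse of $Y(\cdot)$. Each output uses a bounded number of arithmetic operations, and no divisor vanishes at $Y_0$. Since $Y_0$ has integer entries of size at most $p^C$, all divisors there are at least $p^{-C}$ in absolute value. The left inverse is therefore $p^C$-Lipschitz on a ball of radius $p^{-C}$. The chain rule now gives the lower bound in part 1.

For part 3, let $Y=\Phi^{-1}(\Pi)/\rho$, and normalize its rows as above. They satisfy all the incidences. The line at infinity is orthogonal to $e_1$ and $e_2$, which forces $\beta_3=0$. The three lines of a register are thus proportional to $(1,0,-r^x)$, $(0,1,-r^y)$ and $(1,1,-r^+)$ for some numbers $r^x,r^y,r^+$.

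The origin forces these three numbers to vanish for the register $0$. Each finite point is determined, up to scale, by its lines $L^x$ and $L^y$. The trivial additions then give $r^x=r^y=r^+$, and the remaining addition points enforce all additions.

The line of an edge is orthogonal to its three points. It is therefore proportional to the cross product of the first two, and $c_vc_{v'}=0$ by (8). Hence $Y=Y(h,w,z,c)$. The bound on $|\theta|$ follows from the Lipschitz property. ∎

We also need two facts about the spiked model.

**Lemma 5.** *Let $\Sigma=I+\Pi^*$ and $n\ge k$.*

1. *The oracle maximizes $2\langle W,\Delta\rangle-\|\Delta\|_F^2$ over $\Delta\in\mathcal V_T-\Pi^*$. In particular, $\|\widehat\Pi_O-\Pi^*\|_F\le2\|W\|_F$.*
2. *There is a standard Gaussian vector $\Xi$ in the tangent space at $\Pi^*$ such that $\|\frac{\sqrt n}2\mathcal T_{\Pi^*}W-\Xi\|_F\le\|\Xi\|_F\|W\|_2$.*

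*Proof.* Part 1 follows from $\langle\Sigma,\Delta\rangle=-\|\Delta\|_F^2/2$.

For part 2, let $\bar U$ be an orthonormal basis of the range of $Q$. Conditioning on the vectors $U^\top x_i$ gives
$$\sqrt n\,\bar U^\top WU=X(2I+U^\top WU)^{1/2},$$
where $X$ has independent standard Gaussian entries. Take $\Xi=(\bar UXU^\top+UX^\top\bar U^\top)/\sqrt2$, and use $|\sqrt{1+x}-1|\le|x|$. ∎

**Proof of Theorem 3.** Apply Lemma 4 to a single vertex with a loop, and take $r_0\le\min(\Lambda^{-2},\gamma-\nu_0)$. Suppose that $\Pi\in\mathcal V_T$ is stationary and that $\Delta=\Pi-\Pi^*$ has norm at most $r_0$. Then $\Pi=F(\theta)$ with $c=0$, and $\widehat G$ vanishes on $T$.

Off $T$, the entries of $F$ are $O(c^2)$. So every $B=F'(\theta)\xi$ is supported on $T$, including the derivative in the direction of $c$. Apply (2) along the curves $F(\theta\pm\omega\xi)$. Since $\operatorname{tr}B=\langle\Pi,B\rangle=\langle\widehat G,B\rangle=0$, we obtain
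$$\langle W-\Delta,F'(\theta)\xi\rangle=0\quad\text{for all }\xi.$$

First take $\xi=\theta$, for which $F'(\theta)\xi=\Delta+O(\|\Delta\|_F^2)$. If $r_0$ is small enough, this gives $\|\Delta\|_F\le C\|W\|_F$.

Next choose $\xi$ so that $B_0=F'(0)\xi$ has unit norm and is orthogonal to $F'(0)(\mathbb R^D\times\{0\})$. Then $\langle\Delta,B_0\rangle=O(\|\Delta\|_F^2)$ and $F'(\theta)\xi=B_0+O(\|\Delta\|_F)$. Hence
$$|\langle W,B_0\rangle|\le C\|W\|_F^2.$$
This event does not involve the tuning. Its probability tends to zero, because $\sqrt n\langle W,B_0\rangle$ converges in law to $N(0,4)$ while $\|W\|_F^2=O_P(1/n)$. By Lemma 5, the oracle lies within $r_0$ of $\Pi^*$ with probability tending to one. ∎

## D Proof of Theorem 4

Let $m=\lfloor k/2\rfloor$. Choose orthonormal $v_1,\dots,v_m\in\mathbb R^k$ such that no entry of any $v_a$ or of $\sum_av_av_a^\top$ vanishes. Almost every choice works. Let $Y$ consist of $m$ classes of $k$ rows, where every row of class $a$ is $v_a^\top/(2\sqrt k)$.

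Put $\Pi^*=\Phi(Y)$, and let $U$ be the basis $V$ in the definition of $\Phi$. The zeros of $\Pi^*$ are exactly the entries joining different classes.

Let $J_a$ project onto the vectors that are supported on class $a$ and sum to zero. Then $J_a\Pi^*=0$, and $Q=Q_0+\sum_aJ_a$ for a projector $Q_0$ of rank $m$.

**The oracle.** Put $\Delta=\widehat\Pi_O-\Pi^*$. For $a\ne b$ we have $J_a\widehat\Pi_O^2J_b=J_a\widehat\Pi_OJ_b=0$. The matrices $J_a\Delta=J_a\widehat\Pi_O$ thus have orthogonal row spaces inside the range of $\widehat\Pi_O$. Their ranks sum to at most $k$, so Cauchy–Schwarz gives
$$\sum_a\|J_a\Delta U\|_*\le\sqrt k\|\Delta\|_F.$$
Combining this with $\|\Delta\|_F^2\le2\langle W,\Delta\rangle$ and part 2 of Lemma 2, we get
$$(1-2\|W\|_2)\|\Delta\|_F\le4\sqrt k\max_a\|J_aWU\|_2+4\|Q_0WU\|_F.$$

In orthonormal coordinates, $\sqrt nQWU$ converges to a matrix with independent $N(0,2)$ entries. A standard Gaussian $k\times k$ matrix has spectral norm above $2\sqrt k+x$ with probability at most $e^{-x^2/2}$. Hence, for large $n$, the right side is at most $Ck/\sqrt n$ with probability at least $0.97$.

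**The estimator.** Now put $\Delta=\widehat\Pi-\Pi^*$. By Theorem 2, $\Delta=O_P(n^{-1/2})$, uniformly over stationary points. So $\widehat G$ vanishes on $T$ with probability tending to one, and $E=W-\widehat G=o_P(1)$.

The eigengap of $\widehat\Sigma-\widehat G=I+\Pi^*+E$ tends to $1$, while $\tau\le1/2$. By (6) and part 1 of Lemma 2, $\widehat\Pi$ is the top-$k$ projector of this matrix. Thus $[E-\Delta,\widehat\Pi]=0$, and
$$\|\mathcal T_{\Pi^*}(E-\Delta)\|_F=\|[E-\Delta,\Delta]\|_F=o_P(n^{-1/2}).$$

Consider the matrices $b(Ux)^\top+(Ux)b^\top$, where $b$ lies in the range of some $J_a$ and $x\perp v_1,\dots,v_m$. They are tangent at $\Pi^*$. They are supported on $T$, because $Ux$ vanishes on all classes. Their span has dimension $D'=m(k-1)(k-m)\ge k^3/C$.

The projections of $\Delta$ and $W$ onto this span differ by $o_P(n^{-1/2})$. By Lemma 5, $n\|\Delta\|_F^2\ge4\chi^2_{D'}-o_P(1)$. For large $n$, this is at least $k^3/C$ with probability at least $0.97$. ∎

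## E Proof of Theorem 5

We use two published facts.

* For some $\epsilon_1>0$, it is NP-hard to approximate the independence number $\alpha(\Gamma)$ of a cubic graph $\Gamma$ within a factor $1+\epsilon_1$ [1].
* For all $j$ and $x>0$, $\mathbb P(|\chi_j^2-j|>2\sqrt{jx}+2x)\le2e^{-x}$ [13].

**The reduction.** Let $\Gamma$ be cubic with $g$ vertices, so that $\alpha(\Gamma)\ge g/4$. Let $N$ be a large constant. Form $H$ by replacing each vertex with $N$ copies and each edge with a complete bipartite graph. Then $c_vc_{v'}=0$ on all edges of $H$ if and only if $c$ is supported on the copies of an independent set of $\Gamma$.

Take $\Pi^*,T,D,F$ from Lemma 4, so that $p,D\le CN^2g$. If $k>3$, replace $\Pi^*$ and $F$ by their direct sums with $I_{k-3}$. The lemma still holds, because the new diagonal entries of any element of $\mathcal V_T$ are $0$ or $1$.

Run the assumed algorithm on $T$ and $n=p^K$ samples from $N(0,I+\Pi^*)$, and output
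$$\widehat\alpha=\frac1N\left(\frac n4\|\widehat\Pi-\Pi^*\|_F^2-D\right).$$
The matrix $\Pi^*$ can be computed to exponential accuracy in polynomial time. The bits read by the algorithm can therefore be simulated with exponentially small error in total variation.

**The oracle's error.** For an independent set $\mathcal I$ of $\Gamma$, let $\mathcal K_{\mathcal I}$ be the image under $F'(0)$ of the vectors $(\theta_0,c)$ with $c$ supported on the copies of $\mathcal I$. It is a subspace of the tangent space at $\Pi^*$. It has dimension $D+N|\mathcal I|$ and contains $\mathcal K_\emptyset$. Let $P_{\mathcal I}$ be the orthogonal projection onto it. Put
$$R=\max_{\mathcal I}\|P_{\mathcal I}W\|_F,\qquad\sigma=\|W\|_F,\qquad\Delta=\widehat\Pi_O-\Pi^*.$$
With probability at least $0.99$ we have $\sigma\le Cp/\sqrt n$. For large $K_0$, this implies $\Lambda^3\sigma\le1$.

Let $\mathcal I$ attain the maximum, and solve $F'(0)\theta=P_{\mathcal I}W$. By Lemma 4, $|\theta|\le\Lambda\sigma$ and $F(\theta)\in\mathcal V_T$. Moreover, $F(\theta)-\Pi^*$ is within $\Lambda^3\sigma^2$ of $P_{\mathcal I}W$. Comparing the oracle with $F(\theta)$ in Lemma 5 gives
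$$2\langle W,\Delta\rangle-\|\Delta\|_F^2\ge R^2-C\Lambda^3\sigma^3.$$

Conversely, $\|\Delta\|_F\le2\sigma$. By parts 1 and 3 of Lemma 4, $\Delta$ is within $C\Lambda^3\sigma^2$ of some $\mathcal K_{\mathcal J}$. Therefore
$$2\langle W,\Delta\rangle-\|\Delta\|_F^2\le\|P_{\mathcal J}W\|_F^2-\|\Delta-P_{\mathcal J}W\|_F^2+C\Lambda^3\sigma^3.$$
Together, these bounds show that both $R^2-\|P_{\mathcal J}W\|_F^2$ and $\|\Delta-P_{\mathcal J}W\|_F^2$ are at most $C\Lambda^3\sigma^3$. Hence
$$\big|\|\Delta\|_F-R\big|\le C(\Lambda\sigma)^{3/2}.$$

Let $\Xi$ be as in Lemma 5. With probability at least $0.99$ we also have $\|\Xi\|_F\le Cp$. On both events, for large $K_0$,
$$\left|\frac n4\|\Delta\|_F^2-\max_{\mathcal I}\|P_{\mathcal I}\Xi\|_F^2\right|\le p^Cn^{-1/4}\le1.$$

Now
$$\|P_{\mathcal I}\Xi\|_F^2=\|P_\emptyset\Xi\|_F^2+\|(P_{\mathcal I}-P_\emptyset)\Xi\|_F^2.$$
The first term has law $\chi^2_D$ and does not depend on $\mathcal I$. The second has law $\chi^2_{N|\mathcal I|}$. Apply the chi-square bound to the first term with $x=6$. Apply it to the second with $x=2g$, and take a union bound over at most $2^g$ sets. For large $g$, with total probability at least $0.95$,
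$$\left|\frac n4\|\widehat\Pi_O-\Pi^*\|_F^2-D-N\alpha(\Gamma)\right|\le C\left(g\sqrt N+N\sqrt g\right).\tag{9}$$

**Accuracy of $\widehat\alpha$.** With probability greater than $2/3$, both (9) and the algorithm's guarantee hold. For $\epsilon_0\le1$, the guarantee implies
$$\left|\|\widehat\Pi-\Pi^*\|_F^2-\|\Delta\|_F^2\right|\le3\epsilon_0\|\Delta\|_F^2\le C\epsilon_0N^2g/n.$$
Consequently,
$$|\widehat\alpha-\alpha(\Gamma)|\le Cg\left(N^{-1/2}+g^{-1/2}+N\epsilon_0\right).$$
Choose $N$ large and then $\epsilon_0$ small, both depending only on $\epsilon_1$. Since $\alpha(\Gamma)\ge g/4$, the relative error is an arbitrarily small multiple of $\epsilon_1$ for all large $g$. This solves an NP-hard problem in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
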